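\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Optimal Transport Linear Feedback Particle Filter\\ for Singular and Infinite-Dimensional Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
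Taghvaei and Mehta selected a linear feedback particle filter by composing optimal transport maps between successive Kalman--Bucy posteriors and sending the time step to zero. Their convergence proof needs a finite-dimensional state and a positive definite covariance. Both restrictions are removed here. For linear Gaussian models with bounded coefficients on a separable Hilbert space, the procedure has a single limit in law, for all partitions and all choices of optimal couplings. Time-invariant models with an unbounded generator are covered when the initial state is known or the signal is stationary. On a finite horizon, for step size $h$ and any $\gamma<1$, the mean-square error is at most a constant times $\sup_t\sum_i\min(\lambda_i(t),h^\gamma)$, where $\lambda_i(t)$ are the eigenvalues of the posterior covariance. The constant depends neither on the dimension nor on the smallest eigenvalue, and the bound is false for $\gamma>1$. If some exact control has finite cost, as is always true in finite dimension, the limit solves the optimal transport sde and is the unique minimizer in law of an integral cost. An infinite-dimensional example shows that the limit can contain fresh randomness even though every discrete step is deterministic.
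\end{abstract}

\section{Introduction}

The filtering problem asks for the conditional law of a hidden process $X_t$ given the observations $\clZ_t=\sigma(Z_s;\,s\le t)$. The feedback particle filter (FPF)~\cite{YMM} represents this law by a controlled process $S_t$. The representation is called exact if
\[
\PP(S_t|\clZ_t)=\PP(X_t|\clZ_t)\quad\text{for all }t.
\]
Exactness constrains one time instant at a time, so many processes satisfy it.

Taghvaei and Mehta~\cite{TM16} proposed to choose among them by time stepping. One moves from the posterior at $t_k$ to the posterior at $t_{k+1}$ by optimal transport, and then refines the partition. Their main result concerns an observable linear Gaussian model in $\mathbb R^d$, with identity noise covariance and prior covariance $\Sigma_0\succ0$. The limit is
\begin{equation}\label{eq:intro}
\ud S_t=\ud\hat X_t+G_t(S_t-\hat X_t)\ud t,\qquad G_t\Sigma_t+\Sigma_tG_t=\dot\Sigma_t,
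\end{equation}
where $\hat X_t$ and $\Sigma_t$ are the Kalman--Bucy mean and covariance. The later version~\cite{TM21} drops observability and allows any noise covariance, but its convergence result still assumes $\Sigma_0\succ0$ in $\mathbb R^d$. For singular covariances, it derives an sde from an optimization problem motivated by optimal couplings.

The convergence argument of~\cite{TM16} is a Taylor expansion, whose remainder is not controlled as the smallest eigenvalue of $\Sigma_t$ tends to zero. The operator $G_t$ itself may blow up. This happens for a known initial state, and in infinite dimension a covariance is never bounded below.

This paper makes three contributions.
\begin{enumerate}
\item The procedure is shown to converge with no condition on rank or dimension (Theorem~\ref{thm:main}). This holds for all models with bounded coefficients, and for time-invariant models with an unbounded generator and a known initial state or a stationary signal. The error bound is uniform in the conditioning of $\Sigma_t$.
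\item Whenever an exact control of finite cost exists, the limit is the only exact solution of~\eqref{eq:intro} with finite cost, in law. It is also the only minimizer of an integral cost (Theorem~\ref{thm:sde}). A link to such a cost was asked for in~\cite{TM16}.
\item Examples show that the exponent of the error bound is optimal up to an arbitrarily small loss. They also show that the deterministic character of the filter can be lost in infinite dimension (Proposition~\ref{prop:ex}).
\end{enumerate}
All results concern the mean-field process, and not its finite-particle approximation.

The related literature falls into two groups.
(i)~Linear filters. Besides~\cite{TM16,TM21}, the closest work is that of Abedi and Surace~\cite{AS}. For positive definite covariance in $\mathbb R^d$, they show that~\eqref{eq:intro} minimizes an instantaneous cost within a class of linear filters. Time-varying models with discrete observations appear in~\cite{CKY}, mean-field ensemble Kalman filters for SPDEs in~\cite{Ertel}, and a survey in~\cite{survey}.
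(ii)~Lifts of curves of measures. Processes of minimal kinetic energy with given marginals exist in great generality~\cite{AGS,Lisini}, but need not be unique. On the real line, Boubel and Juillet~\cite{BJ} identify a unique Markov limit of composed optimal couplings along suitable partitions. For Gaussians, the composition is a real version of Uhlmann's parallel transport~\cite{Uhlmann}, from which the operator formulation below is taken. Its holonomy is studied in~\cite{AG} for positive definite matrices, and the fixed-rank geometry in~\cite{HG}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:ot} collects facts on optimal transportation. The main results are in Section~\ref{sec:main} and the examples in Section~\ref{sec:ex}. Proofs are given in the Appendix.

\newP{Notation}
$H$ is a real separable Hilbert space, of finite or infinite dimension. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The relation $Y\succeq0$ includes symmetry of $Y$, and $\Sigma+r$ stands for $\Sigma+rI$. For invertible $P\succeq0$,
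\[
\LL_P(Y):=\int_0^\infty e^{-vP}Ye^{-vP}\ud v
\]
is the unique bounded solution $G$ of $GP+PG=Y$.

\section{Model and Exactness}\label{sec:model}

\newP{Linear Gaussian filtering}
The model on $[0,T]$ is
\[
\ud X_t=A_tX_t\ud t+\ud B_t,\qquad \ud Z_t=C_tX_t\ud t+\ud W_t ,
\]
with $X_t\in H$ and $Z_t\in\mathbb R^m$. The Wiener process $B$ has incremental covariance $Q_t\succeq0$ with $\int_0^T\Tr Q_t\ud t<\infty$, and $W$ is a standard Wiener process. The prior is $\NN(\hat X_0,\Sigma_0)$, where $\Sigma_0\succeq0$ is any trace class operator. The variables $X_0$, $B$, $W$ are independent.

\newP{Kalman filter}
The posterior is $\NN(\hat X_t,\Sigma_t)$, where
\begin{align*}
\ud\hat X_t&=A_t\hat X_t\ud t+\Sigma_tC_t^*(\ud Z_t-C_t\hat X_t\ud t),\\
\dot\Sigma_t&=A_t\Sigma_t+\Sigma_tA_t^*+Q_t-\Sigma_tC_t^*C_t\Sigma_t .
\end{align*}
These equations are read in mild form if $A$ is unbounded~\cite{CP}. Only the following property of the deterministic curve $\Sigma_t$ is used.

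\newP{Assumption (A)}
The curve $\Sigma_t$ is the integral of a trace-norm integrable derivative, and there is $a\ge1$ such that, for almost every $t$,
\[
\dot\Sigma_t=M_t\Sigma_t+\Sigma_tM_t^*+\Lambda_t,\qquad \Lambda_t\succeq0,\qquad \|M_t\|,\ \|\Lambda_t\|,\ \|\Sigma_t\|\le a,
\]
with $M_t$ and $\Lambda_t$ measurable.

\begin{proposition}\label{prop:A}
Assumption (A) holds in each of the following cases.
\begin{enumerate}
\item[(i)] $A_t,C_t,Q_t$ are measurable and bounded in operator norm. Then $a$ depends only on these bounds, on $\|\Sigma_0\|$ and on $T$.
\item[(ii)] The coefficients are constant, $A$ generates a strongly continuous semigroup, $C$ is bounded, and either $\Sigma_0=0$ or $X$ is stationary.
\end{enumerate}
\end{proposition}

\begin{remark}[Non-uniqueness]
Let $E$ be any process independent of $Z$ with $E_t\sim\NN(0,\Sigma_t)$. Then $S_t=\hat X_t+E_t$ is exact and depends causally on the observations. What remains to be selected is the joint law of $E$ at different times.
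\end{remark}

\section{Background on Optimal Transportation}\label{sec:ot}

\newP{Optimal couplings}
A pair $(\xi_0,\xi_1)$ is an optimal coupling if it minimizes $\E|\xi_1-\xi_0|^2$ given the two marginal laws. Couplings are needed because a transport map may not exist for singular Gaussians. They need not be unique or Gaussian. For the marginals $\NN(0,\Sigma)$ and $\NN(0,\Sigma')$ on $H$, the minimum is attained and equals~\cite{Gelbrich}
\begin{equation}\label{eq:BW}
d_W(\Sigma,\Sigma')^2=\Tr\Sigma+\Tr\Sigma'-2\|\Sigma'^{1/2}\Sigma^{1/2}\|_1 .
\end{equation}
Translating the marginals preserves optimality.

\newP{Random vectors as operators}
A square integrable random vector $\xi$ is identified with the operator $V:H\to L^2(\PP)$ given by $Vy=\langle y,\xi\rangle$. This is an isometry onto the Hilbert--Schmidt operators: $\|V\|_2^2=\E|\xi|^2$. If $\xi$ is centered, its covariance is $V^*V$.

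\begin{lemma}\label{lem:ot}
Let $V_0^*V_0=\Sigma$ and $V_1^*V_1=\Sigma'$. Then $\|V_1-V_0\|_2\ge d_W(\Sigma,\Sigma')$, with equality if and only if $V_1V_0^*\succeq0$. In case of equality, $\|V_1-V_0\|^2\le2\|\Sigma'-\Sigma\|$.
\end{lemma}

\section{Optimal Transport sde}\label{sec:main}

\subsection{Time stepping procedure}

Let $\pi=\{0=t_0<t_1<\dots<t_K=T\}$ be any partition. A sequence $(S^\pi_t)_{t\in\pi}$ is called an \emph{optimal sequence} if, conditionally on $\clZ_T$, each pair $(S^\pi_{t_k},S^\pi_{t_{k+1}})$ is an optimal coupling of the posteriors at $t_k$ and $t_{k+1}$. Such sequences exist: glue optimal couplings of the centered Gaussians, independently of $Z$, and add $\hat X_{t_k}$. In the setting of~\cite{TM16}, this is the sequence constructed there.

The limit is described with the help of an inflated covariance. For $\kappa>0$, define bounded operators by
\begin{equation}\label{eq:infl}
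G^\kappa_t=\LL_{\Sigma_t+\kappa}(\dot\Sigma_t),\qquad \dot\Phi^\kappa_t=G^\kappa_t\Phi^\kappa_t,\qquad \Phi^\kappa_T=I .
\end{equation}
The error is measured by
\[
\tau(r):=\sup_{t\le T}\sum_i\min(\lambda_i(t),r),
\]
where $\lambda_i(t)$ are the eigenvalues of $\Sigma_t$. Since $\Sigma_t$ is continuous in trace norm, Dini's theorem gives $\tau(r)\to0$ as $r\to0$.

\subsection{Convergence}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption (A) holds.
\begin{enumerate}
\item[(i)] Let $\xi\sim\NN(0,\Sigma_T)$ be independent of $Z$. There is a centered, mean-square continuous Gaussian process $E$ in $H$, with $E_t\sim\NN(0,\Sigma_t)$, such that
\[
\lim_{\kappa\to0}\ \sup_{|y|\le1}\E\langle y,\Phi^\kappa_t\xi-E_t\rangle^2=0\quad\text{for every }t.
\]
The process $S_t:=\hat X_t+E_t$ is exact.
\item[(ii)] For each $\gamma\in(0,1)$ there is $c=c(a,T,\gamma)$ with the following property. Let $S^\pi$ be any optimal sequence on a partition of mesh at most $h\le1$, and construct $S$ from $\xi=S^\pi_T-\hat X_T$. Then
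\begin{equation}\label{eq:rate}
\max_{t\in\pi}\E|S^\pi_t-S_t|^2\le c\,\tau(h^\gamma).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The law of $(Z,S)$ is fixed by (i), so the limit depends neither on the partitions nor on the couplings. In dimension $d$, the right side of~\eqref{eq:rate} is at most $c\,d\,h^\gamma$, whatever the rank of $\Sigma_t$. If $\lambda_i(t)=O(i^{-p})$ uniformly in $t$, with $p>1$, it is $O(h^{\gamma(1-1/p)})$.
\end{remark}

\begin{remark}[Idea of the proof]
A Gronwall argument based on $\|G_t\|$ is not available. Instead, errors are propagated backward in time in a weighted norm, built from $f_r(\lambda)=\lambda/(\lambda^2+r^2)$. These functions satisfy
\begin{equation}\label{eq:key}
\frac{f_r(\lambda)-f_r(\lambda')}{\lambda-\lambda'}+\frac{f_r(\lambda)+f_r(\lambda')}{\lambda+\lambda'}=\frac{2r^2}{(\lambda^2+r^2)(\lambda'^2+r^2)} .
\end{equation}
The first quotient accounts for the motion of the weight $f_r(\Sigma_t)$, and the second for the action of $G_t$. Their sum is a positive kernel of rank one. Hence $\Lambda_t$ contributes with a good sign, however singular its effect on $G_t$.
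\end{remark}

\subsection{The sde and an integral cost}

A process $\tilde S$ is called \emph{admissible} if it is exact and
\[
\ud\tilde S_t=\ud\hat X_t+u_t\ud t
\]
for a measurable process $u$ with $\mathcal J_1(u)<\infty$, where
\[
\mathcal J_p(u):=\int_0^T\big(\E|u_t|^2\big)^{p/2}\ud t,\qquad p\ge1 .
\]
The control $u$ may be nonlinear, path dependent and randomized.

In an orthonormal eigenbasis of $\Sigma_t$, define the symmetric matrix
\begin{equation}\label{eq:G}
(G_t)_{ij}=\frac{(\dot\Sigma_t)_{ij}}{\lambda_i+\lambda_j}\ \text{ if }\lambda_i+\lambda_j>0,\qquad (G_t)_{ij}=0\ \text{ otherwise}.
\end{equation}
In infinite dimension, $G_t(\tilde S_t-\hat X_t)$ denotes the mean-square limit obtained from finite sections of this matrix. The proof in Appendix~\ref{app:sde} shows that it exists for almost every $t$ when $\tilde S$ is admissible.

\begin{theorem}\label{thm:sde}
Suppose Assumption (A) holds. An admissible process exists if $\sup_t\Tr\Sigma_t^{1/2}<\infty$, and in particular if $\dim H<\infty$. Whenever an admissible process exists:
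\begin{enumerate}
\item[(i)] The process $S$ of Theorem~\ref{thm:main} has an admissible version, and
\begin{equation}\label{eq:sde}
\ud S_t=\ud\hat X_t+G_t(S_t-\hat X_t)\ud t .
\end{equation}
\item[(ii)] If $\tilde S$ is an admissible solution of~\eqref{eq:sde}, then $(Z,\tilde S)$ has the law of $(Z,S)$.
\item[(iii)] For every $p\ge1$, $S$ minimizes $\mathcal J_p$ among admissible processes. If the minimum is finite, as it is for $p=1$, the minimizer is unique in law.
\end{enumerate}
\end{theorem}

\begin{remark}
By exactness, $\hat X_t$ and $\Sigma_t$ are the conditional mean and covariance of $S_t$. Thus~\eqref{eq:sde} is the mean-field sde of~\cite{TM16}. For singular covariance in $\mathbb R^d$, the equation proposed in~\cite{TM21} also contains a copy of the process noise, projected on $\ker\Sigma_t$. For the Kalman covariance this term vanishes at almost every time, because $y\in\ker\Sigma_t$ forces $\langle y,Q_ty\rangle=\langle y,\dot\Sigma_ty\rangle=0$. Randomness enters instead through the failure of pathwise uniqueness. For instance, the scalar model $A=C=0$, $Q=1$, $\Sigma_0=0$ has $G_t=1/(2t)$ and $E_t=\sqrt{t/T}\,\xi$.
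\end{remark}

\section{Examples}\label{sec:ex}

The following examples all have $A=C=0$ and bounded $Q_t$, so both theorems apply under their stated conditions. The constructions are in Appendix~\ref{app:ex}. The lower bounds hold for every coupling of $S^\pi$ with $S$.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(i)] There is an absolute constant $c_0>0$ with the following property. For every $d\ge2$ and $h\le1=T$, there is a time-invariant model in $\mathbb R^d$, with $\|Q\|$ and $\|\Sigma_0\|$ bounded by an absolute constant, such that $\max_{t\in\pi}\E|S^\pi_t-S_t|^2\ge c_0\,d\,h$ whenever $t_1=h$.
\item[(ii)] For every $p>1$ there is a model on $\ell^2$ with $\tau(r)\asymp r^{1-1/p}$ as $r\to0$, such that $\max_{t\in\pi}\E|S^\pi_t-S_t|^2\ge c_p\tau(h)$ for all uniform partitions of small step $h$. Here $c_p>0$.
\item[(iii)] There is a model on $\ell^2$, with every $\Sigma_t$ injective and $\sup_t\Tr\Sigma_t^{1/2}<\infty$, in which every optimal sequence is a function of $S^\pi_0$, while a nonconstant coordinate of $S_T$ is independent of $(S_0,Z)$.
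\end{enumerate}
\end{proposition}

\begin{remark}
Parts (i) and (ii) show that~\eqref{eq:rate} fails for $\gamma>1$. Part (iii) explains why Theorem~\ref{thm:main} couples the two processes at time $T$. In that example, a limit constructed as a function of the initial condition does not exist.
\end{remark}

\section{Conclusion}

Under Assumption (A), the time stepping procedure selects a unique exact filter regardless of rank and dimension, with a nearly optimal worst-case rate. Two questions are left open. One is whether~\eqref{eq:rate} holds at $\gamma=1$. The other is whether convergence persists for an unbounded generator together with an arbitrary prior.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:A} and Lemma~\ref{lem:ot}}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
(i) Take $M_t=A_t-\frac12\Sigma_tC_t^*C_t$ and $\Lambda_t=Q_t$. The bound on $\|\Sigma_t\|$ follows from $\Sigma_t\preceq\operatorname{Cov}(X_t)$.

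(ii) By the mild Riccati equation, $(\Sigma_\delta-\Sigma_0)/\delta\to Y$ in trace norm as $\delta\downarrow0$. Here $Y=Q$ if $\Sigma_0=0$, and $Y=-\Sigma_0C^*C\Sigma_0$ if $X$ is stationary. In both cases $Y\succeq-\alpha\Sigma_0$, with $\alpha=\|\Sigma_0\|\|C\|^2$.

Subtracting the Riccati equation from its time shift gives a linear equation, whose solution is
\[
\Sigma_{t+\delta}-\Sigma_t=\Psi^\delta_t(\Sigma_\delta-\Sigma_0)\Psi_t^{\delta*}.
\]
Here $\Psi^\delta$ is the mild evolution operator of $A-\frac12(\Sigma_t+\Sigma_{t+\delta})C^*C$. As $\delta\to0$, it converges in norm to $\Psi^0$. So $\Sigma_t$ has the right derivative $\Psi^0_tY\Psi_t^{0*}$. This is continuous in trace norm, and therefore $\Sigma_t$ is continuously differentiable.

The Riccati equation is also a Lyapunov equation with generator $A-\Sigma_tC^*C$ and source $Q+\Sigma_tC^*C\Sigma_t\succeq0$. Hence $\Sigma_t\succeq\Psi_t^0\Sigma_0\Psi_t^{0*}$, and so $\dot\Sigma_t\succeq-\alpha\Sigma_t$. Take $M_t=-\frac\alpha2I$ and $\Lambda_t=\dot\Sigma_t+\alpha\Sigma_t$.
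\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ot}]
One has $\Tr(V_1V_0^*)\le\|V_1V_0^*\|_1=\|\Sigma'^{1/2}\Sigma^{1/2}\|_1$, with equality exactly when $V_1V_0^*\succeq0$. With~\eqref{eq:BW}, this gives the first claim, which is classical~\cite{Uhlmann,Gelbrich}.

In case of equality, put $D=V_1-V_0$ and $O=V_1+V_0$. Then
\[
DO^*=OD^*,\qquad DD^*\preceq OO^*,\qquad O^*D+D^*O=2(\Sigma'-\Sigma).
\]
Hence $OO^*D+DO^*O=2O(\Sigma'-\Sigma)$. Let $\sigma=\|D\|>0$, and take unit vectors with $Dv=\sigma w$ and $D^*w=\sigma v$. Then
\[
\sigma\big(|O^*w|^2+|Ov|^2\big)\le2|O^*w|\,\|\Sigma'-\Sigma\| .
\]
Since $\sigma\le|O^*w|$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The optimal sequence is compared with the inflated flow~\eqref{eq:infl}. Lemmas~\ref{lem:V} and~\ref{lem:U} show that both follow the same linear map over one step, up to a small error. Lemma~\ref{lem:F} shows that this map is backward stable in a weighted norm.

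\newP{Scales}
Constants $c$ depend only on $(a,T,\gamma)$. Set
\[
\eps=h^{(1+\gamma)/2},\qquad \kappa=\sqrt{h\eps},\qquad \theta=\frac{1-\gamma}8,\qquad \ell=\log\frac1h .
\]
Then $h\le\kappa\le\eps$ and
\begin{equation}\label{eq:scales}
\eps^{1-\theta}\le h^\gamma,\qquad \eps^{-\theta}\kappa\ell^2\le c\,\eps .
\end{equation}
Until the last step, $h\le h_0(a,T,\gamma)$ is assumed small. In particular $\eps\le\frac12$, $\ell\ge1$ and $3a^2h\le\kappa/2$. Note that $\|\dot\Sigma_u\|\le3a^2$.

Local errors are measured by $\rho_u:=\Tr\big((\Lambda_u+\Sigma_u)(\Sigma_u+\eps)^{-1}\big)$. By Assumption (A),
\[
\frac{\ud}{\ud u}\log\det(I+\Sigma_u/\eps)\ge\rho_u-(2a+1)\Tr\big(\Sigma_u(\Sigma_u+\eps)^{-1}\big).
\]
The last trace is at most $\tau(\eps)/\eps$, and the log-determinant lies between $0$ and $c\ell\tau(\eps)/\eps$. Therefore
\begin{equation}\label{eq:rho}
\int_0^T\rho_u\ud u\le c\,\ell\,\tau(\eps)/\eps .
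\end{equation}

\newP{The weight}
Let $F(\lambda)=\int_\eps^1f_r(\lambda)r^{-\theta}\ud r$. For $0\le\lambda\le a$,
\begin{gather}
F(\lambda)\le c\,\eps^{-\theta}\frac{\lambda}{\lambda+\eps},\label{eq:F1}\\
1+\int_\eps^1\frac{r^{1-\theta}}{\lambda^2+r^2}\ud r\le c(\lambda+\eps)^{-\theta}\le c\Big(F(\lambda)+\frac{\eps^{1-\theta}}{\lambda+\eps}\Big).\label{eq:F2}
\end{gather}
The first bound follows from $\int_\eps^\infty f_r(\lambda)\ud r\le\min(\pi/2,\lambda/\eps)$. The second follows from $r^{1-\theta}/(\lambda^2+r^2)\le2(\lambda+r)^{-1-\theta}$. The third is clear for $\lambda\le\eps$. For larger $\lambda$, restrict the integral defining $F$ to $[\lambda,2\lambda]$ if $\lambda\le\frac12$, and to $[\frac12,1]$ otherwise.

\newP{One step}
Fix consecutive points $s<t$ of $\pi$. Write
\begin{gather*}
\Sigma=\Sigma_s,\quad \Delta=\Sigma_t-\Sigma_s,\quad P=\Sigma+\kappa,\quad R_r=(\Sigma+r)^{-1},\quad R=R_\eps,\\
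\bar G=\LL_P(\Delta),\qquad F_u=F(\Sigma_u),\qquad \mu=\int_s^t\rho_u\ud u .
\end{gather*}
For symmetric trace class $Y$, define
\[
[Y]=\sup_{\eps\le r\le1}r\|R_rYR_r\|_1,\qquad b(Y)^2=\sum_{i,j}\frac{Y_{ij}^2}{\lambda_i+\lambda_j+2\eps},
\]
with entries taken in an eigenbasis $(e_i)$ of $\Sigma$. The same norms with $\Sigma_u$ in place of $\Sigma$ are denoted by $[Y]_u$ and $b_u(Y)$.

For $r\ge\eps$ one has $r(\Sigma_u+r)^{-2}\preceq(\Sigma_u+\eps)^{-1}$ and $\|r(\Sigma_u+r)^{-1}\|\le1$. So Assumption (A) gives $[\dot\Sigma_u]_u\le2a\rho_u$. For $u\in[s,t]$ one has $\|\Sigma_u-\Sigma\|\le\kappa/2$. Hence, for $r\ge\kappa$,
\[
\tfrac12(\Sigma+r)\preceq\Sigma_u+r\preceq2(\Sigma+r),\qquad \|R_r(\Sigma_u+r)\|\le2 .
\]
It follows that
\begin{equation}\label{eq:Delta}
[\dot\Sigma_u]\le c\rho_u,\qquad [\Delta]\le c\mu,\qquad \|\Delta\|\le ch .
\end{equation}

The following form of the arithmetic--geometric mean inequality~\cite{BD} is used several times. For bounded $O\succeq0$ and trace class $Y$,
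\begin{equation}\label{eq:agm}
\int_0^\infty\|O^{1/2}e^{-vO}Ye^{-vO}O^{1/2}\|_1\ud v\le\tfrac12\|Y\|_1 .
\end{equation}
For $Y$ of rank one, it follows from Cauchy--Schwarz and $\int_0^\infty|O^{1/2}e^{-vO}x|^2\ud v\le\frac12|x|^2$. The singular value decomposition gives the general case.

\begin{lemma}\label{lem:L}
For symmetric trace class $Y$,
\begin{align*}
\|\LL_P(Y)PR\|_1&\le c\ell[Y], & \|\LL_P(Y)\|_1&\le c(\eps/\kappa)\ell[Y],\\
b(Y)^2&\le c\ell\|Y\|[Y], & \|P^{1/2}\LL_P(Y)\|_2^2&\le c(\eps/\kappa)\ell\|Y\|[Y].
\end{align*}
The same bounds hold with $\Sigma_u$ in place of $\Sigma$ throughout.
\end{lemma}

\begin{proof}
For $v>0$, let $r$ be the point of $[\eps,1]$ nearest to $1/v$. Considering the cases $v\le1$, $1\le v\le1/\eps$ and $v\ge1/\eps$, one finds
\[
\|e^{-vP}(\Sigma+r)\|\le c\,re^{-v\kappa},\qquad \|(\Sigma+r)e^{-vP}PR\|\le c\min(1,1/v).
\]
Thus $\|e^{-vP}Ye^{-vP}PR\|_1\le ce^{-v\kappa}\min(1,1/v)[Y]$. Integration gives the first bound. The second follows from $\|(PR)^{-1}\|\le\eps/\kappa$. The same computation with $\eps$ in place of $\kappa$ gives $\|\LL_{\Sigma+\eps}(Y)\|_1\le c\ell[Y]$. The remaining bounds follow from
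\[
b(Y)^2=\Tr\big(Y\LL_{\Sigma+\eps}(Y)\big),\qquad \|P^{1/2}\LL_P(Y)\|_2^2=\tfrac12\Tr\big(Y\LL_P(Y)\big).\qedhere
\]
\end{proof}

For $u\in\pi$, let $V_u$ be the operator of $S^\pi_u-\hat X_u$. Then $V_u^*V_u=\Sigma_u$, and consecutive operators give equality in Lemma~\ref{lem:ot}.

\begin{lemma}[Optimal step]\label{lem:V}
Let $D=V_t-V_s$ and $\EE_V=D-V_s\bar G$. Then
\[
\|D\|_2^2\le c\,\eps\ell\mu,\qquad \|\EE_VF_sP^{1/2}\|_1\le c\,\eps^{-\theta}\kappa\ell\mu .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ot}, $\|D\|_2\le\|\Sigma_t^{1/2}-\Sigma_s^{1/2}\|_2$. Split
\[
\sqrt\lambda=\sqrt{\varphi(\lambda)}+k(\sqrt{\lambda+\eps}),\qquad \varphi(\lambda)=\frac{\eps\lambda}{\lambda+\eps},\qquad k(x)=\sqrt{x^2-\eps}\,\Big(1-\frac{\sqrt\eps}{x}\Big).
\]
The Powers--St\o rmer inequality~\cite{PS} states that $\|Y^{1/2}-Y'^{1/2}\|_2^2\le\|Y-Y'\|_1$ for $Y,Y'\succeq0$. It gives
\[
\|\varphi(\Sigma_t)^{1/2}-\varphi(\Sigma_s)^{1/2}\|_2^2\le\int_s^t\eps^2\|(\Sigma_u+\eps)^{-1}\dot\Sigma_u(\Sigma_u+\eps)^{-1}\|_1\ud u\le c\eps\mu .
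\]
Next, $0\le k'\le2$ on $(\sqrt\eps,\infty)$. A Lipschitz function of symmetric operators is Lipschitz in Hilbert--Schmidt norm with the same constant, as one sees by taking entries between the two eigenbases. The derivative of $(\Sigma_u+\eps)^{1/2}$ has entries $(\dot\Sigma_u)_{ij}/(\sqrt{\lambda_i+\eps}+\sqrt{\lambda_j+\eps})$ in an eigenbasis of $\Sigma_u$. Its Hilbert--Schmidt norm is thus at most $b_u(\dot\Sigma_u)\le c\sqrt{\ell\rho_u}$. So the term $k$ contributes at most $c\sqrt{h\ell\mu}$, and the first bound is proved.

Put $V=V_s$ and $N=VV^*$. Since $DV^*=VD^*$ and $V^*D+D^*V=\Delta-D^*D$,
\begin{equation}\label{eq:syl}
ND+D\Sigma=V(\Delta-D^*D),\qquad N\EE_V+\EE_V\Sigma=V(2\kappa\bar G-D^*D).
\end{equation}
Any bounded solution $\Xi$ of $N\Xi+\Xi\Sigma=VY$ satisfies
\begin{equation}\label{eq:sylsol}
\Xi\Sigma^{1/2}=\int_0^\infty Ve^{-v\Sigma}Ye^{-v\Sigma}\Sigma^{1/2}\ud v .
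\end{equation}
To see this, differentiate $e^{-vN}\Xi e^{-v\Sigma}\Sigma^{1/2}$, and use $e^{-vN}V=Ve^{-v\Sigma}$ and $\|e^{-v\Sigma}\Sigma^{1/2}\|\to0$.

Apply this to the first equation in~\eqref{eq:syl}, with $Y=\Delta-D^*D$. The vectors $Ve_i$ are orthogonal with squared norms $\lambda_i$, so
\[
\|D\Sigma R\|_2^2=\sum_{i,j:\,\lambda_j>0}\frac{\lambda_i\lambda_j^2\,Y_{ij}^2}{(\lambda_i+\lambda_j)^2(\lambda_j+\eps)^2}\le\sum_{i,j}\frac{Y_{ij}^2}{\lambda_i+\lambda_j+\eps}\le2b(Y)^2 .
\]
Lemma~\ref{lem:L} and~\eqref{eq:Delta} give $b(\Delta)^2\le ch\ell\mu$. Lemma~\ref{lem:ot} gives $\|D\|^2\le ch$, so
\[
b(D^*D)^2\le\|D\|^2\|D\|_2^2/(2\eps)\le ch\ell\mu .
\]
Since $\kappa^2/\eps=h$, it follows that
\[
\|DPR\|_2\le\|D\Sigma R\|_2+(\kappa/\eps)\|D\|_2\le c\sqrt{h\ell\mu}.
\]

Finally, by~\eqref{eq:F1}, $F_sP^{1/2}=\Sigma^{1/2}PR\,g(\Sigma)$ for a function $g$ with $|g|\le c\eps^{-\theta}$. Also, $V$ is a partial isometry times $\Sigma^{1/2}$. Apply~\eqref{eq:sylsol} and~\eqref{eq:agm} to the second equation in~\eqref{eq:syl}:
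\[
\|\EE_VF_sP^{1/2}\|_1\le c\eps^{-\theta}\big(\kappa\|\bar GPR\|_1+\|D\|_2\|DPR\|_2\big)\le c\eps^{-\theta}\kappa\ell\mu .\qedhere
\]
\end{proof}

The operator of $\Phi^\kappa_u\xi$ is $U^\kappa_u=V_T\Phi_u^{\kappa*}$, and $\dot U^\kappa_u=U^\kappa_uG^\kappa_u$. Both $\Sigma_u+\kappa$ and $\Phi^\kappa_u(\Sigma_T+\kappa)\Phi_u^{\kappa*}$ solve $\dot Y=G^\kappa Y+YG^\kappa$ with the same terminal value. They are therefore equal, and
\begin{equation}\label{eq:Ucov}
U_u^{\kappa*}U^\kappa_u\preceq\Sigma_u+\kappa .
\end{equation}

\begin{lemma}[Inflated step]\label{lem:U}
Let $\EE_U=U^\kappa_t-U^\kappa_s-U^\kappa_s\bar G$. Then
\[
\sup_{u\in[s,t]}\|U^\kappa_u-U^\kappa_s\|_2^2\le c\kappa\ell\mu,\qquad \|\EE_UF_sP^{1/2}\|_1\le c\,\eps^{-\theta}\kappa\ell\mu .
\]
\end{lemma}

\begin{proof}
Let $\tilde G_u=\LL_P(\dot\Sigma_u)$, so that $\bar G=\int_s^t\tilde G_u\ud u$. By Lemma~\ref{lem:L} and~\eqref{eq:Ucov},
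\[
\|G^\kappa_u\|_1+\|\dot U^\kappa_u\|_2^2+\|\tilde G_uP^{1/2}\|_2^2\le c(\eps/\kappa)\ell\rho_u .
\]
Since $h\eps/\kappa=\kappa$, Cauchy--Schwarz gives the first bound, and also $\int_s^t\|\tilde G_uP^{1/2}\|_2\ud u\le c\sqrt{\kappa\ell\mu}$. Now
\[
\EE_U=\int_s^t(U^\kappa_u-U^\kappa_s)\tilde G_u\ud u+\int_s^tU^\kappa_u(G^\kappa_u-\tilde G_u)\ud u .
\]
After multiplication by $P^{1/2}$ on the right, the first integral has trace norm at most $c\kappa\ell\mu$. For the second, note that
\[
G^\kappa_u-\tilde G_u=-\LL_P\big((\Sigma_u-\Sigma)G^\kappa_u+G^\kappa_u(\Sigma_u-\Sigma)\big).
\]
Since $U_u^{\kappa*}U^\kappa_u\preceq2P$, inequality~\eqref{eq:agm} gives
\[
\|U^\kappa_u(G^\kappa_u-\tilde G_u)P^{1/2}\|_1\le ch\|G^\kappa_u\|_1\le c\kappa\ell\rho_u .
\]
To conclude, use that $F_s$ commutes with $P$ and $\|F_s\|\le c\eps^{-\theta}$.
\end{proof}

\begin{lemma}[Stability]\label{lem:F}
One has $\|(F_t-F_s)P^{1/2}\|_2\le c\eps^{-\theta}\sqrt{h\mu}$. Moreover,
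\[
F_t-F_s+\bar GF_s+F_s\bar G\succeq-c(t-s)\big(F_s+\eps^{1-\theta}R\big)+\EE_F
\]
for a symmetric operator $\EE_F$ with $\|P^{1/2}\EE_FP^{1/2}\|_1\le c\eps^{-\theta}\kappa\mu$.
\end{lemma}

\begin{proof}
Fix $r\in[\eps,1]$. Let $J=(\Sigma^2+r^2)^{-1}$ and, on the complexification of $H$, let $\RR_u=(\Sigma_u+ir)^{-1}$. Then $f_r(\Sigma_u)=\operatorname{Re}\RR_u$. For $u\in\{s,t\}$, the operator $(\Sigma+r)^{1/2}\RR_u(\Sigma+r)^{1/2}$ has norm at most $c$. By~\eqref{eq:Delta},
\begin{equation}\label{eq:HS}
\|R_r^{1/2}\Delta R_r^{1/2}\|_2^2=\Tr(\Delta R_r\Delta R_r)\le ch\mu/r .
\end{equation}
From $\RR_t-\RR_s=-\RR_t\Delta\RR_s$ one gets $\|(\RR_t-\RR_s)P^{1/2}\|_2\le c\sqrt{h\mu}/r$. Integration against $r^{-\theta}\ud r$ proves the first claim.

For the second, use $\RR_t-\RR_s=-\RR_s\Delta\RR_s+\RR_s\Delta\RR_t\Delta\RR_s$ and the identities
\begin{align*}
-\operatorname{Re}(\RR_s\Delta\RR_s)&=J(r^2\Delta-\Sigma\Delta\Sigma)J,\\
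\bar Gf_r(\Sigma)+f_r(\Sigma)\bar G&=J(r^2Y+\Sigma Y\Sigma)J,\qquad Y:=\bar G\Sigma+\Sigma\bar G=\Delta-2\kappa\bar G .
\end{align*}
They give the operator version of~\eqref{eq:key}:
\begin{equation}\label{eq:opkey}
f_r(\Sigma_t)-f_r(\Sigma)+\bar Gf_r(\Sigma)+f_r(\Sigma)\bar G=2r^2J\Delta J+\EE_r,
\end{equation}
where
\[
\EE_r=\operatorname{Re}(\RR_s\Delta\RR_t\Delta\RR_s)-2\kappa J(r^2\bar G+\Sigma\bar G\Sigma)J .
\]
Both $rJ$ and $\Sigma J$ equal $R_r$ times a function of $\Sigma$ bounded by $2$. So~\eqref{eq:HS}, \eqref{eq:agm} and~\eqref{eq:Delta} yield
\[
\|P^{1/2}\EE_rP^{1/2}\|_1\le ch\mu/r+c\kappa\|P^{1/2}\LL_P(R_r\Delta R_r)P^{1/2}\|_1\le c\kappa\mu/r .
\]
Set $\EE_F=\int_\eps^1\EE_rr^{-\theta}\ud r$.

By Assumption (A), $\langle y,\dot\Sigma_uy\rangle\ge-2a|y||\Sigma_uy|$. Hence
\begin{equation}\label{eq:onesided}
\dot\Sigma_u\succeq-(a/r)(\Sigma_u^2+r^2).
\end{equation}
Also $\Sigma_u^2\preceq2\Sigma^2+2\|\Sigma_u-\Sigma\|^2\preceq2\Sigma^2+r^2$. Therefore $2r^2J\Delta J\succeq-4a(t-s)\,rJ$. Integrate~\eqref{eq:opkey} against $r^{-\theta}\ud r$ and apply~\eqref{eq:F2}.
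\end{proof}

\newP{Summing the steps}
Let $\Pi$ be an orthogonal projection in $L^2(\PP)$ of rank at most $n$. For $u\in\pi$, set
\[
\Theta_u=\Pi(V_u-U^\kappa_u),\qquad L_u=\Tr(\Theta_uF_u\Theta_u^*).
\]
By~\eqref{eq:Ucov}, $\|\Theta_sP^{-1/2}\|\le2$. Consequently $\Tr(\Theta_sR\Theta_s^*)\le4n$. The increment $\Upsilon=\Theta_t-\Theta_s$ satisfies
\[
\Upsilon=\Theta_s\bar G+\Pi(\EE_V-\EE_U),\qquad \|\Upsilon\|_2\le c\sqrt{\eps\ell\mu}.
\]
Expand $L_t$ and drop the nonnegative term $\Tr(\Upsilon F_t\Upsilon^*)$. By Lemmas~\ref{lem:V}--\ref{lem:F},
\begin{align*}
L_t-L_s\ge{}&\Tr\big(\Theta_s(F_t-F_s+\bar GF_s+F_s\bar G)\Theta_s^*\big)\\
&+2\Tr\big(\Pi(\EE_V-\EE_U)F_s\Theta_s^*\big)+2\Tr\big(\Upsilon(F_t-F_s)\Theta_s^*\big)\\
\ge{}&-c(t-s)\big(L_s+n\eps^{1-\theta}\big)-c\,\eps^{-\theta}\kappa\ell\mu .
\end{align*}
Since $L_T=0$, the backward discrete Gronwall inequality, with~\eqref{eq:rho} and~\eqref{eq:scales}, gives $L_s\le c(n\eps^{1-\theta}+\tau(\eps))$. By~\eqref{eq:F2}, $\|\Theta_s\|_2^2\le c(L_s+n\eps^{1-\theta})$.

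Write $\|Y\|_{(n)}=\sup_\Pi\|\Pi Y\|_2$. Its square is the sum of the $n$ largest squared singular values of $Y$. It has been shown that
\begin{equation}\label{eq:kyfan}
\|V_u-U^\kappa_u\|_{(n)}^2\le c\big(nh^\gamma+\tau(h^\gamma)\big)\qquad(u\in\pi,\ n\ge0).
\end{equation}
This holds for every optimal sequence of mesh at most $h$, with $\kappa=\kappa(h)$.

\newP{Passing to the limit}
Fix $u\in[0,T]$ and $h'\le h$. Apply~\eqref{eq:kyfan}, for both $h$ and $h'$, to one optimal sequence of mesh at most $h'$ whose partition contains $u$. This gives
\[
\|U_u^{\kappa(h)}-U_u^{\kappa(h')}\|_{(n)}^2\le c\big(nh^\gamma+\tau(h^\gamma)\big).
\]
The left side depends on $\xi$ only through $\Sigma_T$, so the bound holds for every choice of $\xi$. Taking $n=1$ shows that $U^\kappa_u$ converges in operator norm to some $U_u$ as $\kappa\to0$. Letting $h'\to0$ shows that~\eqref{eq:kyfan} remains true with $U_u$ in place of $U^\kappa_u$.

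The operator $U_u^*U_u$ does not depend on the choice of $\xi$ either. Taking $n=1$ and $h\to0$ gives $U_u^*U_u=\Sigma_u$. So $U_u$ is Hilbert--Schmidt, with range in the Gaussian space spanned by $\xi$. It defines $E_u$. The process $E$ is Gaussian and independent of $Z$, so $S$ is exact.

In (ii), the vector $S^\pi_T-\hat X_T$ has conditional law $\NN(0,\Sigma_T)$, so it is a valid choice of $\xi$. Let $e_1,\dots,e_n$ be the eigenvectors of $\Sigma_u$ with eigenvalue above $h^\gamma$. Let $\Pi$ project onto the span of their images under $V_u-U_u$. Then
\[
\|V_u-U_u\|_2^2\le\|\Pi(V_u-U_u)\|_2^2+4\sum_{\lambda_i(u)\le h^\gamma}\lambda_i(u)\le c\,\tau(h^\gamma),
\]
because $nh^\gamma\le\tau(h^\gamma)$. This is~\eqref{eq:rate} for $h\le h_0$. For $h>h_0$, use $\|V_u-U_u\|_2^2\le4\Tr\Sigma_u\le c\tau(h^\gamma)$.

Finally, apply~\eqref{eq:rate} to a partition of mesh $t-s\le1$ in which $s$ and $t$ are consecutive. This gives $\|U_t-U_s\|_2\le d_W(\Sigma_s,\Sigma_t)+c\,\tau((t-s)^\gamma)^{1/2}$, which proves mean-square continuity.\qed

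\subsection{Proof of Theorem~\ref{thm:sde}}\label{app:sde}

\newP{Step 1. Decomposition of the cost}
This step is the Gaussian form of the minimality of gradient velocity fields~\cite{AGS}. Let $\tilde S$ be admissible, and let $\tilde U_t$ be the operator of $\tilde S_t-\hat X_t$. It is absolutely continuous in Hilbert--Schmidt norm, and its derivative $\tilde U'_t$ is the operator of $u_t$. By exactness $\tilde U^*\tilde U=\Sigma$, so $\tilde U'^*\tilde U+\tilde U^*\tilde U'=\dot\Sigma$ at almost every time. In particular $\dot\Sigma_{ij}=0$ when $\lambda_i=\lambda_j=0$.

Let $G^{(n)}$ be the $n\times n$ section of~\eqref{eq:G}. Then
\[
\Tr(\tilde U'^*\tilde UG^{(n)})=\tfrac12\Tr(\dot\Sigma G^{(n)})=\sum_{i,j\le n}\lambda_iG_{ij}^2=\|\tilde UG^{(n)}\|_2^2 .
\]
Hence $w_t:=\sum_{i,j}\lambda_iG_{ij}^2$ is finite, and $\tilde UG^{(n)}$ converges in Hilbert--Schmidt norm to an operator $\tilde UG$. Moreover
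\begin{equation}\label{eq:pyth}
\E|u_t|^2=w_t+\E|u_t-G_t(\tilde S_t-\hat X_t)|^2\quad\text{for almost every }t.
\end{equation}
Since $w_t$ does not depend on $\tilde S$, part (iii) follows from (i), (ii) and~\eqref{eq:pyth}.

\newP{Step 2. Absolute continuity}
If an admissible process exists, Lemma~\ref{lem:ot} shows that $\Sigma_t$ is absolutely continuous for the metric $d_W$. The same is true if $\sup_t\Tr\Sigma_t^{1/2}<\infty$, for the following reason.

For $r>0$, the derivative of $(\Sigma_t+r)^{1/2}$ is $\LL_{(\Sigma_t+r)^{1/2}}(\dot\Sigma_t)$. The contribution of $M_t\Sigma_t$ has entries bounded by $|M_{ij}|\sqrt{\lambda_j}$. The contribution of $\Lambda_t$ is positive semidefinite, so its Hilbert--Schmidt norm is at most its trace. Thus
\[
\Big\|\frac{\ud}{\ud t}(\Sigma_t+r)^{1/2}\Big\|_2\le2a\sqrt{\Tr\Sigma_t}+q_r(t),\qquad q_r(t):=\tfrac12\Tr\big(\Lambda_t(\Sigma_t+r)^{-1/2}\big).
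\]
Differentiating $\Tr\big((\Sigma_t+r)^{1/2}-\sqrt r\big)$ shows that
\[
\int_0^Tq_r(t)\ud t\le\Tr\Sigma_T^{1/2}+a\int_0^T\Tr\Sigma_t^{1/2}\ud t .
\]
So $q_r$ increases to an integrable function as $r\downarrow0$. Hence $\Sigma_t^{1/2}$ is absolutely continuous in Hilbert--Schmidt norm, and Lemma~\ref{lem:ot} applies.

In either case, the metric derivative $\sigma_t=\lim_{\delta\to0}d_W(\Sigma_t,\Sigma_{t+\delta})/|\delta|$ exists almost everywhere. It is integrable, and $d_W(\Sigma_s,\Sigma_t)\le\int_s^t\sigma$; see~\cite[Thm.~1.1.2]{AGS}. An optimal sequence whose partition contains $s$ and $t$ therefore has $\|V_t-V_s\|_2\le\int_s^t\sigma$. By Theorem~\ref{thm:main}, the same bound holds for $U$. So $U$ is absolutely continuous with $\|\dot U_t\|_2\le\sigma_t$, and $S$ has an admissible version.

\newP{Step 3. The sde}
For a bounded skew-symmetric operator $\Omega$ on $L^2(\PP)$, Lemma~\ref{lem:ot} gives $d_W(\Sigma_t,\Sigma_{t+\delta})\le\|e^{\delta\Omega}U_{t+\delta}-U_t\|_2$. So, at almost every time,
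\[
\|\dot U\|_2\le\sigma\le\|\dot U+\Omega U\|_2\quad\text{for all such }\Omega .
\]
This forces $\dot UU^*$ to be symmetric. With $N=UU^*$, it follows that $N\dot U+\dot U\Sigma=U\dot\Sigma$. By~\eqref{eq:G}, the operator $UG$ solves the same equation.

The difference $\Xi=\dot U-UG$ thus satisfies $\Tr(\Xi^*N\Xi)+\Tr(\Xi\Sigma\Xi^*)=0$. Hence
\[
\Xi=\Pi'\Xi\Pi=\Pi'\dot U\Pi ,
\]
where $\Pi'$ and $\Pi$ now denote the projections onto $\ker N$ and $\ker\Sigma$. It remains to show that this block vanishes almost everywhere. With $R_r=(\Sigma_t+r)^{-1}$,
\[
\frac{\ud}{\ud t}(rUR_r)=r(N+r)^{-1}\,\dot U\,rR_r-(\sqrt r\,UR_r)\,\dot U^*\,(\sqrt r\,UR_r).
\]
As $r\to0$, the contractions $r(N+r)^{-1}$, $rR_r$ and $\sqrt r\,UR_r$ converge strongly to $\Pi'$, $\Pi$ and $0$. So the right side converges to $\Pi'\dot U\Pi$ in Hilbert--Schmidt norm, and it is dominated by $2\|\dot U\|_2$. On the other hand, $\|rUR_r\|_2\to0$ at every time. The integral of $\Pi'\dot U\Pi$ over every interval is therefore zero. Hence $\dot U=UG$ almost everywhere, which is (i).

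\newP{Step 4. Uniqueness}
Let $\tilde S$ be an admissible solution of~\eqref{eq:sde}. By exactness, $\xi=\tilde S_T-\hat X_T$ has law $\NN(0,\Sigma_T)$ and is independent of $Z$. Construct $U$ from this $\xi$. For a unit vector $\eta\in L^2(\PP)$, let $x_t=(U_t-\tilde U_t)^*\eta$. This curve is absolutely continuous, with $x_T=0$. It satisfies $\langle x_t,(\Sigma_t+\eps)^{-1}x_t\rangle\le4$ for all $\eps>0$.

At almost every time, $\dot x_i=\sum_jG_{ij}x_j$ in the eigenbasis at that time. The matrix $f_r(\lambda_i)G_{ij}$ is Hilbert--Schmidt, because $|\lambda_iG_{ij}|\le|\dot\Sigma_{ij}|$. So the double sums arising from the product rule converge absolutely. With $J=(\Sigma_t^2+r^2)^{-1}$, identity~\eqref{eq:key} and inequality~\eqref{eq:onesided} give
\[
\frac{\ud}{\ud t}\langle x,f_r(\Sigma)x\rangle=2r^2\langle Jx,\dot\Sigma Jx\rangle\ge-2ar\langle x,Jx\rangle .
\]
Take the weight $F$ with $\theta=\frac12$ and any $\eps\le\frac12$; the proof of~\eqref{eq:F2} covers this choice. Then $L=\langle x,F(\Sigma)x\rangle$ satisfies $\dot L\ge-c(L+\sqrt\eps)$ and $L_T=0$, with $c$ independent of $\eps$. Thus $L_t\le c\sqrt\eps$, and~\eqref{eq:F2} gives $|x_t|^2\le c\sqrt\eps$. Letting $\eps\to0$ shows that $\tilde U=U$, which proves (ii).\qed

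\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

In all three examples $\hat X_t=0$ and $Q_t=\dot\Sigma_t$. Suppose that, on some time interval, $\Sigma_t$ is block diagonal with a finite positive definite block. Then $G^\kappa_t\to G_t$ uniformly on that block, so there $E$ follows the classical flow $\dot E=GE$.

\newP{A planar curve}
Let $\Gamma_v=\Gamma_0+vY$, where
\[
\Gamma_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad Y=\begin{pmatrix}4&3\\3&8\end{pmatrix}.
\]
For this curve $G_0=\operatorname{diag}(1,2)$. Differentiating the Lyapunov equation gives
\[
\dot G_0\Gamma_0+\Gamma_0\dot G_0=-\begin{pmatrix}8&9\\9&32\end{pmatrix}.
\]
A diagonal solution would have entries $-2$ and $-8$, whose sum is not $-9$. So $\dot G_0$ does not commute with $G_0$. The flow $\Phi_v$ started from $\Phi_0=I$ satisfies
\[
\Phi_v-\Phi_v^*=\tfrac{v^3}6(\dot G_0G_0-G_0\dot G_0)+O(v^4),
\]
so it is not symmetric for small $v>0$. The optimal coupling of two nondegenerate Gaussians is unique and is given by a symmetric matrix. Fix a small $v_0>0$. Then the root-mean-square displacement of the flow over $[0,v_0]$ exceeds $d_W(\Gamma_0,\Gamma_{v_0})$ by some $\delta_0>0$.

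\newP{Part (i)}
On each of $\lfloor d/2\rfloor$ orthogonal planes, take $\Sigma_0=h\Gamma_0$ and $Q=v_0Y$. Set both to zero on a remaining coordinate, if there is one. By scaling and the triangle inequality in $L^2$,
\[
\|S^\pi_0-S_0\|_{L^2}+\|S^\pi_h-S_h\|_{L^2}\ge\|S_h-S_0\|_{L^2}-\|S^\pi_h-S^\pi_0\|_{L^2}=\delta_0\sqrt{\lfloor d/2\rfloor h}.
\]

\newP{Part (ii)}
Divide $[0,T)$ into consecutive intervals $I_j$ of length $j^{-p}$, $j\ge1$. Write $\ell^2$ as an orthogonal sum of planes. On the $j$-th plane, take $\Sigma_0=j^{-p}\Gamma_0$ and $Q_t=v_0Y\,1_{I_j}(t)$. The eigenvalues on this plane are comparable to $j^{-p}$ at all times, so $\tau(r)\asymp r^{1-1/p}$.

Let $\mathcal I$ be the set of indices $j$ such that $I_j$ lies within a single step. The intervals of length at most $h/4$ fill a final segment of $[0,T]$ whose length is comparable to $h^{1-1/p}$. Each step within that segment is at least half covered by intervals that it contains. Hence $\sum_{j\in\mathcal I}j^{-p}$ is at least a constant times $h^{1-1/p}$.

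An optimal coupling of two product measures is optimal on each factor. So, for $j\in\mathcal I$, the sequence $S^\pi$ moves on the $j$-th plane in just one step, and does so optimally. Project on these planes and argue as in (i) with the times $0$ and $T$. The resulting lower bound is $\delta_0(\sum_{j\in\mathcal I}j^{-p})^{1/2}$.

\newP{Part (iii)}
The construction uses the holonomy of a loop, as in~\cite{Uhlmann,AG}. Go from $I$ to $\Gamma_0$ along a fixed smooth path, and then along $\Gamma$ to $\Gamma_v$. Return to $\Gamma_0$ by displacement interpolation, whose flow is the optimal map. Then retrace the fixed path to $I$.

The flow around this loop preserves the covariance $I$ and has positive determinant, so it is a rotation. Its angle is continuous in $v$, zero at $v=0$, and nonzero for small $v>0$. For a suitable $v$, a finite number of repetitions of the loop gives exactly a quarter turn. Parametrize the repeated loop by $t\in[0,1]$, and multiply it by $q^t$ with $q\ge4$ large. This adds a multiple of the identity to $G_t$. The result is a piecewise smooth increasing curve $\tilde\Gamma$ from $I$ to $qI$, whose flow is $\sqrt q$ times a quarter turn.

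Take $T=1$ and $\Sigma_0=\operatorname{diag}(q^{-n})_{n\ge1}$. On $[2^{-n},2^{1-n}]$, let the block of coordinates $(n,n+1)$ follow $q^{-n}\tilde\Gamma_{2^nt-1}$, and keep all other entries fixed. This is consistent, because the preceding interval leaves coordinate $n+1$ with variance $q^{-n}$. The derivative $Q_t$ is bounded and has rank at most two. Every $\Sigma_t$ is injective, and $\Tr\Sigma_t^{1/2}$ is bounded.

Following the successive quarter turns gives
\[
\langle e_1,E_1\rangle=\pm q^{n/2}\langle e_{n+1},E_{2^{-n}}\rangle .
\]
The covariance $\Sigma_{2^{-n}}$ is diagonal, and the first $n$ coordinates of $E$ are constant on $[0,2^{-n}]$. So $\langle e_1,E_1\rangle$ is independent of the first $n$ coordinates of $E_0$, for every $n$. It is therefore independent of $(S_0,Z)$, and its variance is $1$.

For an optimal sequence, consecutive operators satisfy $V_tV_s^*=V_sV_t^*$. Since $V_s$ and $V_t$ are injective, $\ker V_s^*=\ker V_t^*$. Their ranges thus have the same closure, and $S^\pi_t$ is a function of $S^\pi_s$. By induction, the whole sequence is a function of $S^\pi_0$.\qed

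\end{document}
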